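\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\hG}{\widehat G}

\title{The Value of Covariance Matching at Every Resolution\\ of the Reverse Path: From $1/T^2$ to a Sharp $1/T^4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well a Gaussian DDPM imitates the exact reverse chain depends on how closely the two are inspected. For data in a ball of radius $D$ and $T$ steps with signal-to-noise increments at most $C/T$, Akhtar, El Gadarri, Farias and Jozefiak proved that full covariance matching has path KL error at most $C^3D^6/(2T^2)$. We show that an error of order $1/T^2$ is visible only at the scale of single steps. For the same sampler and under the same hypotheses, states whose signal-to-noise ratios are $kC/T$ apart have joint KL error
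\[
O\!\left(\frac{C^2D^4}{k^2T^2}+\frac{C^4D^8}{T^4}\right)
\]
in every dimension. At $k=1$ this improves the path bound by a factor $CD^2$. At the other extreme it gives an $O(1/T^4)$ error for the generated sample, also under exact classifier guidance. A two-point example shows that both terms are sharp. For learned kernels the bound grows only by a constant times the excess training loss. For unbounded data of intrinsic dimension $d_\star\le d$ we obtain an endpoint error $\widetilde O(d_\star^4/T^4)$, assuming only a finite second moment.
\end{abstract}

\section{Introduction}

A Gaussian denoising diffusion probabilistic model (DDPM) replaces each step of the exact reverse chain by a Gaussian. The cost of this replacement is usually measured by the KL divergence between the two laws of the whole trajectory. Many procedures read much less than that. Plain sampling reads the last state, and a method that intervenes at a few noise levels reads a few states. The path KL bounds the error of all of them, but it includes discrepancies that can be seen only by comparing neighboring states.

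Akhtar et al.~\cite{akhtar} showed that a DDPM which uses the full posterior covariance has path KL $O(1/T^2)$ on bounded data, against $\Omega(1/T)$ for isotropic covariances. Their theorem gives the same $O(1/T^2)$ guarantee however few states are read. We determine the worst-case error at every resolution.

\textbf{Value of covariance matching at every resolution: } On a uniform schedule, reading every $k$-th state divides the error by $k^2$, until it reaches a floor of order $1/T^4$. \emph{The covariance-matched DDPM is therefore a fourth-order sampler in KL, with no change to the algorithm.} The bound is dimension-free, and it is sharp up to an absolute constant in all four parameters $C,D,k,T$. For the full path it replaces $C^3D^6$ by $C^2D^4$.

\textbf{Learned kernels and unbounded data: } The theorem of~\cite{akhtar} assumes that the model represents the optimal mean and covariance exactly, and that the data are bounded. We remove both assumptions. An arbitrary Gaussian DDPM obeys our bound up to a constant times its excess training loss. One consequence is that two Jacobian-vector products per step already give the $1/T^4$ rate on bounded data. For unbounded data the radius is replaced by an intrinsic dimension.

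\subsection{Related Literature}

\paragraph{Covariance matching and path KL.}
The closest work is~\cite{akhtar}, whose setting and loss decomposition we adopt. Earlier $O(1/T^2)$ KL bounds for samplers that use second-order information appear in~\cite{lwcc,liang}. Reeves and Pfister~\cite{rp} prove that matching $m$ posterior moments gives path KL $O(T^{-m})$ for sub-Gaussian data, with a dimension-dependent constant. These arguments add up one-step divergences, so they cannot go below $1/T^2$ for the covariance-matched chain. Backour et al.~\cite{backour} prove an $O(1/T^2)$ bound in Gaussian-kernel MMD for a DDIM-type sampler that uses the exact posterior mean and covariance. That metric tests only smooth functions. Our KL bound gives the same order in total variation.

\paragraph{Endpoint bounds and other samplers.}
It is known that the marginals of an Euler scheme are more accurate than its path~\cite{mou,han}. For isotropic covariances the endpoint KL is $\widetilde O(1/T^2)$~\cite{jiao,jz}. Li and Cai~\cite{lc} and Jain and Yin~\cite{jy} design second-order samplers with several score evaluations per step. The latter obtain endpoint KL $\widetilde O(d^4/T^4)$ in the ambient dimension $d$. Theorem~\ref{thm:general} reaches this order with the ordinary Gaussian DDPM, replaces $d$ by an intrinsic dimension, and controls joint laws along the reverse chain. Algorithms of other kinds, based on rejection sampling or collocation, need only polylogarithmically many steps in the accuracy~\cite{ccdr,gcs}. Our subject is the Gaussian DDPM, and we make no claim about the query complexity of general algorithms.

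\paragraph{Gaussian-channel and weak-error techniques.}
We use the I-MMSE identity~\cite{gsv} and the covariance equation of stochastic localization~\cite{eldan}. Summing errors against the decrease of the MMSE comes from first-order analyses~\cite{benton,rp,wainwright}. Covering numbers as a measure of dimension appear in, among others,~\cite{ly,ccdr,ab}. The gain from averaging $k$ steps is modeled on the entropic central limit theorem~\cite{bcg}. Treating early and late steps separately, with an integration by parts for the late ones, is an idea from the analysis of Euler schemes~\cite{bt}. Passing from Hellinger distance to KL through a tail bound on the likelihood ratio is also classical~\cite{ws}. The work here is to carry out these steps with no dependence on dimension and no regularity assumption on the model.

\section{Setup and Results}

Let $q(x_0)$ be a distribution on $\R^d$ with finite second moment. The forward chain has kernels $q(x_t\mid x_{t-1})=\N(\sqrt{1-\beta_t}\,x_{t-1},\beta_tI)$ for $t=1,\dots,T$, where $T\ge2$ and $\beta_t\in(0,1)$. Its signal-to-noise ratios (SNRs) and their increments are
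\[
s_t=\frac{\bar\alpha_t}{1-\bar\alpha_t},\qquad \gamma_t=s_{t-1}-s_t\quad(t\ge 2),\qquad\text{where }\ \bar\alpha_t=\prod_{i\le t}(1-\beta_i).
\]
A Gaussian DDPM draws $x_T\sim\N(0,I)$ and then uses kernels $p_\theta(x_{t-1}\mid x_t)=\N(\mu_\theta(x_t,t),\Sigma_\theta(x_t,t))$ for $t=T,\dots,2$. Here $\mu_\theta$ and $\Sigma_\theta\succ0$ are arbitrary measurable functions. The training loss is
\[
\cL(\theta)=\sum_{t=2}^T\E_{q(x_t,x_0)}\KL\big(q(x_{t-1}\mid x_t,x_0)\,\|\,p_\theta(x_{t-1}\mid x_t)\big),
\]
and $\cL^*$ denotes its value at the exact kernels $q(x_{t-1}\mid x_t)$. The \emph{covariance-matched} chain $p_{\theta^*}$ uses the Gaussians with the same means and covariances as the exact kernels. It need not belong to the model class.

The log-ratio of two Gaussian densities is quadratic. Hence, if a Gaussian $G$ has the mean and covariance of $P$, every nondegenerate Gaussian $\hG$ satisfies
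\begin{equation}\label{eq:pyth}
\KL(P\|\hG)=\KL(P\|G)+\KL(G\|\hG).
\end{equation}
So $p_{\theta^*}$ minimizes the loss, and the \emph{excess loss} of a model is
\[
\cE(\theta):=\cL(\theta)-\cL(\theta^*)=\sum_{t=2}^T\E_{q(x_t)}\KL\big(p_{\theta^*}(\cdot\mid x_t)\,\|\,p_\theta(\cdot\mid x_t)\big).
\]

A set of \emph{checkpoints} is a set $\cS\subseteq\{1,\dots,T\}$ containing $1$ and $T$. We study
\begin{equation}\label{eq:K}
\begin{aligned}
\cK_\cS(\theta)&:=\KL\big(q(x_\cS)\,\|\,p_\theta(x_\cS)\big)-\KL\big(q(x_T)\,\|\,\N(0,I)\big)\\
&\phantom{:}=\sum_{t'<t\text{ consecutive in }\cS}\E_{q(x_t)}\KL\big(q(x_{t'}\mid x_t)\,\|\,p_\theta(x_{t'}\mid x_t)\big).
\end{aligned}
\end{equation}
Adding checkpoints can only increase $\cK_\cS$. When every time is a checkpoint, $\cK_\cS(\theta)=\cL(\theta)-\cL^*$ is the quantity bounded in~\cite{akhtar}. When $\cS=\{1,T\}$, it bounds the endpoint KL up to the initialization term.

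Throughout, $\norm{\cdot}$ is the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The symbols $\lesssim$, $O(\cdot)$ and $c$ in theorems and proofs refer to absolute constants, which in particular do not depend on $d$.

\subsection{The Value of Covariance Matching for Bounded Data}

Assume that $\norm{x_0}\le D$ and $\gamma_t\le C/T$. Section~\ref{sec:main} proves the following bounds on $\cK_\cS(\theta^*)$.
\begin{center}
\begin{tabular}{lll}
\toprule
Checkpoints & Akhtar et al.~\cite{akhtar} & This paper\\
\midrule
All times & $C^3D^6/(2T^2)$ & $\min\{C^2D^4/2,\ C^3D^6/3\}/T^2$\\
SNR spacing at least $kC/T$ & $C^3D^6/(2T^2)$ & $O\big(C^2D^4/(k^2T^2)+C^4D^8/T^4\big)$\\
$\{1,T\}$, with $s_1-s_T\ge D^{-2}$ & $C^3D^6/(2T^2)$ & $O\big(C^4D^8/T^4\big)$\\
\bottomrule
\end{tabular}
\end{center}
The number of steps that guarantees an endpoint discretization error $\epsilon$ thus falls from order $(CD^2)^{3/2}\epsilon^{-1/2}$ to order $CD^2\epsilon^{-1/4}$.

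\subsection{Removing the Bound on the Data}

At SNR $s$, the posterior of $x_0$ has almost all of its mass in a ball of squared radius about $d_\star/s$, where $d_\star\le d$ is an intrinsic dimension. Section~\ref{sec:general} uses this local radius in place of $D$. On a geometric schedule the error of every $k$-th state becomes $\widetilde O(d_\star^2/(k^2T^2)+d_\star^4/T^4)$.

\section{The Value of Covariance Matching at Every Resolution}\label{sec:main}

We state the main theorem and its converse, and then reduce the theorem to three estimates on short stretches of the chain. Those estimates are proved in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Assume that $\norm{x_0}\le D$ and $\gamma_t\le C/T$ for all $t$. Let $k\ge1$, and if $k>1$ assume that the SNRs of consecutive checkpoints differ by at least $kC/T$. Then every Gaussian DDPM satisfies
\[
\cK_\cS(\theta)\lesssim\min\{1,CD^2\}\left(\frac{C^2D^4}{k^2T^2}+\frac{C^4D^8}{T^4}\right)+\cE(\theta).
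\]
\end{theorem}

If $s_1-s_T\ge D^{-2}$, we may take $\cS=\{1,T\}$ and $k=\max\{1,T/(CD^2)\}$. This gives
\begin{equation}\label{eq:endpoint}
\KL\big(q(x_1)\,\|\,p_\theta(x_1)\big)\le\KL\big(q(x_T)\,\|\,\N(0,I)\big)+c\,\frac{C^4D^8}{T^4}+c\,\cE(\theta).
\end{equation}
The next result, proved in Appendix~\ref{app:lower}, shows that the discretization term in Theorem~\ref{thm:main} cannot be improved.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\rho_0>0$ with the following property. Let $CD^2/T\le\rho_0$, let $k$ be an integer dividing $T-1$, and let $\cS=\{1,1+k,\dots,T\}$. Take $\gamma_t=C/T$ for all $t$ and $0\le s_T\le C/T$. Then some two-point distribution on $[-D,D]$ has
\[
\cK_\cS(\theta^*)\gtrsim\min\{1,CD^2\}\left(\frac{C^2D^4}{k^2T^2}+\frac{C^4D^8}{T^4}\right).
\]
\end{theorem}

Here we allow $s_T=0$, meaning $\beta_T=1$. In that case $\cK_{\{1,T\}}(\theta^*)$ is exactly the endpoint KL.

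For the full path we also have explicit constants, and a fourth moment can replace boundedness.

\begin{proposition}\label{prop:full}
If $\gamma_t\le C/T$, then $\cL(\theta^*)-\cL^*\le C^2\,\E\norm{x_0}^4/T^2$. If also $\norm{x_0}\le D$, then
\[
\cL(\theta^*)-\cL^*\le\min\left\{\frac{C^2D^4}{2T^2},\ \frac{C^3D^6}{3T^2}\right\}.
\]
\end{proposition}

\textbf{The Gaussian channel: } Let $Y_s=sx_0+B_s$, where $B$ is an independent Brownian motion. By time inversion, the forward chain can be realized as $x_t=\sqrt{\bar\alpha_t}\,Y_{s_t}/s_t$, and we work in these coordinates. Given the path up to time $s$, the posterior of $x_0$ is proportional to $e^{\langle Y_s,x\rangle-s\norm{x}^2/2}q(dx)$. The future increments $Y_{s+u}-Y_s$ then form the same channel, with this posterior as the prior.

Write $m_s$ and $A_s$ for the posterior mean and covariance, and $M(s)=\E\tr A_s$ for the MMSE, which is nonincreasing. A matched step of length $\gamma$ has increment $\N(\gamma m_s,\gamma I+\gamma^2A_s)$. The divergence from a law to its matched Gaussian is the difference of their entropies. With the I-MMSE identity $I(x_0;Y_s)=\frac12\int_0^sM$ of~\cite{gsv}, this gives the representation used in~\cite{akhtar}:
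\begin{equation}\label{eq:logdet}
\cL(\theta^*)-\cL^*=\frac12\sum_{t=2}^T\Big(\E\log\det(I+\gamma_tA_{s_t})-\int_{s_t}^{s_{t-1}}M(s)\,ds\Big).
\end{equation}
For a prior with covariance $A$, the best linear estimator after time $\Delta$ has error $\tr[A(I+\Delta A)^{-1}]$. Therefore
\begin{equation}\label{eq:drop}
\E\,\Psi_\Delta(A_s)\le M(s)-M(s+\Delta),\qquad\text{where }\ \Psi_\Delta(A):=\tr\big[\Delta A^2(I+\Delta A)^{-1}\big].
\end{equation}

\textbf{Blocks: } A \emph{block} consists of a prior $\nu$ and times $0=u_0<\dots<u_n=\Delta$. Its steps are $\eta_j=u_{j+1}-u_j$, and $\gamma=\max_j\eta_j$. We consider three laws for a path $(y_0=0,y_1,\dots,y_n)$:
\begin{itemize}
\item $P$, the channel with prior $\nu$ observed at the times $u_j$;
\item $G$, the covariance-matched chain for $\nu$;
\item $\hG$, any Markov chain with nondegenerate Gaussian kernels.
\end{itemize}
A superscript $(j)$ denotes the kernel from $y_j$ to $y_{j+1}$, and a subscript $\Delta$ denotes the law of $y_n$. By~\eqref{eq:pyth}, the excess loss of the block is
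\[
\cE:=\KL(P\|\hG)-\KL(P\|G)=\sum_j\E_P\KL(G^{(j)}\|\hG^{(j)}).
\]
Fix $c_0=10^{-4}$. Call a block \emph{normalized} if $\nu$ has mean zero, is supported in the unit ball, and $\Delta\le4c_0$. For such a block put
\[
a=\norm{\Cov(\nu)},\qquad e_j=\frac{dG^{(j)}}{dP^{(j)}}(y_{j+1}\mid y_j)-1,\qquad L_j=\prod_{i<j}(1+e_i).
\]

\textbf{Linearizing the likelihood ratio: } The density of $G_\Delta$ with respect to $P_\Delta$ is $\E_P[L_n\mid y_n]$. The first lemma lets us replace the product $L_n$ by a sum.

\begin{lemma}\label{lem:linear}
In a normalized block,
\[
\E_P\Big(L_n-1-\sum_je_j\Big)^2+\E_P(L_n-1)^4+\E_G(1/L_n-1)^4\lesssim\gamma^4\Delta^2a^2.
\]
\end{lemma}

\textbf{Averaging over the unobserved states: } Each $e_j$ has size $O(\eta_j^{3/2}a)$. Because the mean and covariance are matched, $e_j$ is orthogonal to all quadratic functions of the step. As a result, averaging out the intermediate states shrinks it by a factor $(\eta_j/\Delta)^{3/2}$.

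\begin{lemma}\label{lem:smooth}
In a normalized block, $\norm{\E_P[e_j\mid y_n]}_{L^2(P)}\lesssim\eta_j^3\Delta^{-3/2}a$ for every $j$.
\end{lemma}

Since $\sum_j\eta_j^3\le\gamma^2\Delta$ and $\Delta\le1$, the two lemmas and the triangle inequality give
\begin{equation}\label{eq:chi}
\chi^2(G_\Delta\|P_\Delta)=\norm{\E_P[L_n-1\mid y_n]}_{L^2(P)}^2\lesssim\gamma^4a^2/\Delta .
\end{equation}
This bound decreases as the block gets longer. The fourth moments in Lemma~\ref{lem:linear} allow us to reverse the direction of the divergence and to replace $G$ by $\hG$.

\begin{proposition}\label{prop:block}
If $\nu$ is supported in a ball of radius $D$ and $\Delta D^2\le c_0$, then
\[
\KL(P_\Delta\|\hG_\Delta)\lesssim\frac{\gamma^4D^2}{\Delta}\norm{\Cov(\nu)}^2+\cE .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho=CD^2/T$. Proposition~\ref{prop:full} and monotonicity in $\cS$ give $\cK_\cS(\theta)\le\min\{1,CD^2\}\rho^2+\cE(\theta)$. This proves the theorem if $k=1$ or $\rho>c_0/3$.

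Otherwise let $\delta=\min\{kC/T,\ c_0/(3D^2)\}$, so that $\delta\ge C/T$. Cut each gap between checkpoints, at grid points, into blocks $[s,s+\Delta]$ with $\delta\le\Delta\le3\delta$. To do so, close a block as soon as its length reaches $\delta$, and merge any leftover into the last block of the gap. Adding the cuts to $\cS$ can only increase $\cK_\cS$.

In each block, condition on $Y_s$ and apply Proposition~\ref{prop:block} to the posterior. The expected excess losses of the blocks add up to $\cE(\theta)$. Since $\Delta A_s\preceq I$, we have $\Delta\norm{A_s}^2\le2\Psi_\Delta(A_s)$. So~\eqref{eq:K} and~\eqref{eq:drop} give a telescoping sum:
\[
\cK_\cS(\theta)\lesssim\frac{(C/T)^4D^2}{\delta^2}\big(M(s_T)-M(s_1)\big)+\cE(\theta).
\]
We have $(C/T)^2/\delta^2\lesssim k^{-2}+\rho^2$. Also $M\le D^2$, and $M'=-\E\norm{A_s}^2\ge-D^4$ by~\eqref{eq:eldan} below. As $s_1-s_T\le C$, it follows that
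\begin{equation}\label{eq:total}
M(s_T)-M(s_1)\le D^2\min\{1,CD^2\}.
\end{equation}
Substituting these two bounds completes the proof.
\end{proof}

\textbf{Two Jacobian-vector products suffice.} The matched covariance is $\tilde\beta_t(I+V)$, where $\tilde\beta_t=\beta_t(1-\bar\alpha_{t-1})/(1-\bar\alpha_t)$ and $V=\gamma_t\Cov(x_0\mid x_t)$. As exploited by the Lanczos sampler of~\cite{akhtar}, multiplying a vector by $V$ costs one Jacobian-vector product of the exact posterior mean. Suppose $\rho\le1$, keep the exact mean, and use the noise
\[
\tilde\beta_t^{1/2}\big(I+V/2-V^2/8\big)Z,\qquad Z\sim\N(0,I).
\]
This is again a Gaussian DDPM. The eigenvalues $b$ of $V$ lie in $[0,\rho]$, and $(1+b/2-b^2/8)^2=1+b-b^3/8+b^4/64$. The divergence from the matched kernel is thus $O(\tr V^6)=O(\rho^4\gamma_t^2\norm{A_{s_t}}^2)$. By~\eqref{eq:drop} and~\eqref{eq:total}, $\cE(\theta)\lesssim\min\{1,CD^2\}\rho^5$, which is absorbed by the other terms in Theorem~\ref{thm:main}.

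\textbf{Endpoint KL and conditional generation.} Let the data carry a label $\ell$. Exact Bayesian classifier guidance, as considered in~\cite{akhtar}, samples from the conditionals of $p_\theta(x_1,\ell)=p_\theta(x_1)q(\ell\mid x_1)$. The chain rule gives
\[
\E_{q(\ell)}\KL\big(q(x_1\mid\ell)\,\|\,p_\theta(x_1\mid\ell)\big)\le\KL\big(q(x_1,\ell)\,\|\,p_\theta(x_1,\ell)\big)=\KL\big(q(x_1)\,\|\,p_\theta(x_1)\big).
\]
So guided samples also obey~\eqref{eq:endpoint}, which improves the $O(1/T^2)$ guarantee obtained through the path KL. This statement does not cover approximate guidance that only shifts the mean.

\section{Covariance Matching for Unbounded Data}\label{sec:general}

Let $d_\star\ge1$ be any number such that either $d\le d_\star$, or the support of $q(x_0)$ is covered by $N$ balls of radius $\varepsilon$ with $\log N+s_1\varepsilon^2\le d_\star$. Put $\bar d=d_\star+\log T$. The sampler does not need to know $d_\star$.

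\begin{theorem}\label{thm:general}
Assume that $\E\norm{x_0}^2<\infty$ and $\gamma_t\le hs_t$ for all $t$. Let $k\ge1$, and if $k>1$ assume that the SNRs of consecutive checkpoints differ by a factor of at least $1+kh$. Then every Gaussian DDPM satisfies
\[
\cK_\cS(\theta)\lesssim I(x_0;x_1)\left(\frac{\bar d\,h^2}{k^2}+\bar d^{\,3}h^4\right)+\cE(\theta)+T^{-10}.
\]
\end{theorem}

The mutual information is at most $\frac d2\log(1+s_1\E\norm{x_0}^2/d)$, the capacity of the channel. In the covering case it is at most $\log N+s_1\varepsilon^2/2$, by conditioning on a ball that contains $x_0$. In both cases $I(x_0;x_1)\le d_\star\log(e+s_1\E\norm{x_0}^2)$.

Take geometrically spaced SNRs with $\Lambda=\log(s_1/s_T)\in[1,T-1]$, so that $h\lesssim\Lambda/T$. By convexity, the initialization term is at most $s_T(d+\E\norm{x_0}^2)/2$. With $\cS=\{1,T\}$ and $k=\max\{1,1/h\}$ we obtain
\[
\KL\big(q(x_1)\,\|\,p_\theta(x_1)\big)\lesssim\frac{I(x_0;x_1)\,\bar d^{\,3}\Lambda^4}{T^4}+\cE(\theta)+s_T\big(d+\E\norm{x_0}^2\big)+T^{-10}.
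\]
For $s_T=T^{-10}/(d+\E\norm{x_0}^2)$ this is $\widetilde O(d_\star^4/T^4)+O(\cE(\theta))$, where $\widetilde O$ hides logarithms of $T$, $d$, $s_1$ and $\E\norm{x_0}^2$.

\subsection{Proof of Theorem~\ref{thm:general}}

We first extend Proposition~\ref{prop:block} to priors that have some mass outside the ball.

\begin{lemma}\label{lem:trunc}
Let $\nu$ have finite covariance $A$, let $\hat x\in\R^d$, and let $\Delta D^2\le c_0$. Then
\[
\KL(P_\Delta\|\hG_\Delta)\lesssim\frac{\gamma^4D^2}{\Delta^2}\Psi_\Delta(A)+\cE+\tau,\qquad\text{where }\ \tau=\Delta\int_{\norm{x-\hat x}>D}\norm{x-\hat x}^2\,\nu(dx).
\]
\end{lemma}

\begin{proof}
Assume $\cE<\infty$. Write $\nu=(1-\omega)\nu'+\omega\nu''$, with $\nu'$ carried by the ball $\norm{x-\hat x}\le D$ and $\nu''$ by its complement. Primes mark the objects built from these priors, so that $P=(1-\omega)P'+\omega P''$. By convexity, data processing and Proposition~\ref{prop:block},
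\begin{equation}\label{eq:split}
\KL(P_\Delta\|\hG_\Delta)\lesssim(1-\omega)\frac{\gamma^4D^2}{\Delta}\norm{A'}^2+(1-\omega)\cE'+\omega\KL(P''\|\hG),
\end{equation}
where $\cE'=\KL(P'\|\hG)-\KL(P'\|G')$.

For every law $Q$ we have $(1-\omega)\KL(P'\|Q)+\omega\KL(P''\|Q)=\KL(P\|Q)+J$. Here $J\le\log2$ is the mutual information between the component and the path, and it does not depend on $Q$. Subtract the case $Q=G'$ from the case $Q=\hG$, and use $\KL(P\|G')\ge\KL(P\|G)$. This gives
\[
(1-\omega)\cE'+\omega\KL(P''\|\hG)\le\cE+\omega\KL(P''\|G').
\]
A step of $G'$ has increment $\N(\eta m,\eta I+\eta^2\Sigma)$, with $m$ in the ball and $\tr\Sigma\le D^2$. For $x$ outside the ball,
\[
\KL\big(\N(\eta x,\eta I)\,\|\,\N(\eta m,\eta I+\eta^2\Sigma)\big)\le\tfrac\eta2\big(\norm{x-m}^2+\tr\Sigma\big)\le\tfrac52\eta\norm{x-\hat x}^2.
\]
Summing over the steps and using convexity in $x$, we get $\omega\KL(P''\|G')\le\frac52\tau$. In particular, all the divergences subtracted above are finite.

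It remains to bound the first term of~\eqref{eq:split}. We have $(1-\omega)\norm{A'}^2\le\norm{(1-\omega)A'}^2+\omega D^4$. Since $(1-\omega)A'\preceq A$ and $\Psi_\Delta$ is increasing in each eigenvalue,
\[
\Delta\norm{(1-\omega)A'}^2\le2\Psi_\Delta\big((1-\omega)A'\big)\le2\Psi_\Delta(A).
\]
Finally, $\omega\gamma^4D^6/\Delta\le\omega(\Delta D^2)^3\le\omega\Delta D^2\le\tau$.
\end{proof}

Next we find a suitable ball at each noise level.

\begin{lemma}\label{lem:local}
For $0<s\le s_1$ there is a function $\hat x_s$ of $Y_s$ such that $\Pr\big(s\norm{x_0-\hat x_s}^2>16(d_\star+u)\big)\le e^{-u}$ for all $u\ge0$.
\end{lemma}

\begin{proof}
Write $Y_s/s=x_0+Z/\sqrt s$. If $d\le d_\star$, take $\hat x_s=Y_s/s$ and use $\E e^{\norm Z^2/4}=2^{d/2}$.

Otherwise let $\hat x_s$ be the center of the covering that is closest to $Y_s/s$. Let $z$ be a center within $\varepsilon$ of $x_0$, chosen as a function of $x_0$. Let $U$ be the maximum of $\langle Z,z'-z\rangle_+/\norm{z'-z}$ over the other centers $z'$, with $U=0$ if there are none. Comparing $\hat x_s$ with $z$ gives
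\[
\norm{x_0-\hat x_s}^2-\varepsilon^2\le2\langle Z,\hat x_s-z\rangle/\sqrt s\le2\big(\norm{x_0-\hat x_s}+\varepsilon\big)U/\sqrt s.
\]
Hence $\norm{x_0-\hat x_s}\le\varepsilon+2U/\sqrt s$, and $s\norm{x_0-\hat x_s}^2\le2s\varepsilon^2+8U^2$. A union bound gives $\Pr(U^2>2\log N+2u)\le e^{-u}$.
\end{proof}

We now prove the theorem. Since $M$ is nonincreasing, any non-overlapping intervals $[s,s+\Delta]\subseteq[0,s_1]$ satisfy
\begin{equation}\label{eq:area}
\sum s\big(M(s)-M(s+\Delta)\big)\le\int_0^{s_1}M=2I(x_0;x_1).
\end{equation}
Let $c_1=c_0/1232$. By~\eqref{eq:logdet} and~\eqref{eq:area},
\[
\cL(\theta^*)-\cL^*\le\sum_t\frac{\gamma_t}2\big(M(s_t)-M(s_{t-1})\big)\le hI(x_0;x_1).
\]
This proves the theorem when $h>c_1/\bar d$, because then $h\lesssim\bar d^{\,3}h^4$.

Suppose $h\le c_1/\bar d$. If $k=1$, use single steps as blocks. If $k>1$, let $\delta=\min\{kh,c_1/\bar d\}\ge h$, and cut the gaps as before, now on a logarithmic scale. This yields blocks $[s,s+\Delta]$ with $1+\delta\le1+\Delta/s\le(1+\delta)^3$, so that $\delta s\le\Delta\le7\delta s$ and $\gamma\le2hs$. Put $D_s^2=176\,\bar d/s$. In both cases $\Delta D_s^2\le c_0$ and
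\[
\frac{\gamma^4D_s^2}{\Delta^2}\lesssim s\,\bar d\,h^2\big(k^{-2}+\bar d^{\,2}h^2\big).
\]
In each block, condition on $Y_s$ and apply Lemma~\ref{lem:trunc} to the posterior, with center $\hat x_s$ and radius $D_s$. Integrating the tail bound of Lemma~\ref{lem:local} gives $\E\tau\le\Delta(D_s^2+16/s)T^{-11}\le T^{-11}$. There are at most $T$ blocks. Summing over them with~\eqref{eq:drop} and~\eqref{eq:area} finishes the proof.\qed

\section{Conclusion}

For bounded data and SNR increments at most $C/T$, we have determined the worst-case error of the covariance-matched DDPM at every resolution, up to an absolute constant, once $T$ exceeds a constant multiple of $CD^2$. When $CD^2\ge1$, it is of order $(CD^2/T)^2$ for the whole path and $(CD^2/T)^4$ at the endpoint. The upper bound is stable under learning error and extends to all data with a finite second moment.

The lower bound concerns the uniform schedule. We have not shown that the power of $d_\star$ in Theorem~\ref{thm:general} is optimal. We also do not address how quickly training reduces $\cE(\theta)$, which has to be of order $1/T^4$ for our bound to give that rate.

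\appendix

\section{A Two-Point Example}\label{app:lower}

This appendix proves Theorem~\ref{thm:lower}. Let $x_0\in\{\pm1\}$ have mean $\tanh1$, and let all steps have length $\gamma\le1/2$. In terms of the state $z=1+Y_s$, the posterior mean, variance and third central moment are
\[
m=\tanh z,\qquad v=1-m^2,\qquad\kappa=-2mv,
\]
whatever the time $s$. Both chains move by $z\mapsto z+\gamma\xi+\sqrt\gamma Z$, with $Z\sim\N(0,1)$ independent of $\xi$. For the exact kernel $\mathsf P$, the variable $\xi\in\{\pm1\}$ has mean $m$. For the matched kernel $\mathsf G$, $\xi\sim\N(m,v)$. In both cases $\E\big[|\xi-m|^4e^{2|\xi-m|}\big]\lesssim v$.

Let $F$ be smooth, with $|F''''(z+w)|\le Ke^{2|w|}$ for all $w$. Expand $F$ to third order in $\gamma(\xi-m)$. The terms of order at most two agree under the two kernels, so
\begin{equation}\label{eq:taylor}
(\mathsf P-\mathsf G)F(z)=\frac{\gamma^3}6\,\kappa\;\E F'''(z+\gamma m+\sqrt\gamma Z)+O(\gamma^4vK).
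\end{equation}

\begin{lemma}\label{lem:short}
There is $b\in(0,1]$ such that $\KL(\mathsf P^k(z_0,\cdot)\|\mathsf G^k(z_0,\cdot))\gtrsim\gamma^3/k$ whenever $k\gamma\le b$ and $z_0\in[\frac12,\frac32]$.
\end{lemma}

\begin{proof}
Let $\Delta=k\gamma\le1$, $y_j=z_j-z_0$ and $F(y)=y^3-3\Delta y$. By Minkowski's inequality, $\E y_j^6\lesssim\Delta^3$ for $j\le k$ under both chains. With $u=j\gamma$ and $r=\Delta-u$, direct computation gives
\[
F_j(y):=\E_P[F(y_k)\mid y_j=y]=y^3+3(r^2-u)y+r(3y^2+r^2-3u)\tanh(z_0+y).
\]
Thus $F_j'''=6+O(\Delta(1+y^2))$ and $F_j''''=O(1+y^2)$. By~\eqref{eq:taylor},
\[
(\mathsf P-\mathsf G)F_j(y)=\gamma^3\kappa(z_0+y)+O\big(\gamma^3\Delta(1+y^2)\big).
\]
Since $F_j=\mathsf PF_{j+1}$ and $\kappa$ is Lipschitz, telescoping gives
\[
\E_PF(y_k)-\E_GF(y_k)=\sum_{j<k}\E_G\big[(\mathsf P-\mathsf G)F_{j+1}(y_j)\big]=k\gamma^3\big(\kappa(z_0)+O(\sqrt\Delta)\big).
\]
On $[\frac12,\frac32]$ the function $|\kappa|$ is bounded below. For small $b$ the difference therefore has absolute value $\gtrsim k\gamma^3$. By Cauchy--Schwarz, its square is at most $2(\E_PF^2+\E_GF^2)\lesssim\Delta^3$ times the squared Hellinger distance, which is at most the KL divergence. So the divergence is $\gtrsim k^2\gamma^6/\Delta^3=\gamma^3/k$.
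\end{proof}

\begin{lemma}\label{lem:long}
There are $S_0\ge1$ and $\rho_0\in(0,\frac12]$ such that $\KL(\mathsf P^n(z_0,\cdot)\|\mathsf G^n(z_0,\cdot))\gtrsim\gamma^4$ whenever $n\gamma\ge S_0$, $\gamma\le\rho_0$ and $z_0\in[\frac12,\frac32]$.
\end{lemma}

\begin{proof}
Let $F=\phi(m)$ for a fixed polynomial $\phi$. Each derivative of $F$ in $z$ is $O(v)$, and $v(z+w)\le e^{2|w|}v(z)$. So~\eqref{eq:taylor} becomes $(\mathsf P-\mathsf G)F=\frac{\gamma^3}6\kappa F'''+O(\gamma^4v^2)$.

Along the exact channel, $m$ is a martingale diffusion with generator $\frac12v^2\partial_m^2$. Hence $\mathsf Pm=m$, and two applications of Dynkin's formula give $\mathsf PF-F=\frac\gamma2v^2\phi''(m)+O(\gamma^2v^2)$. Using $\tanh'''=v(6m^2-2)$, we obtain
\begin{equation}\label{eq:drifts}
\begin{aligned}
\mathsf G\phi(m)-\phi(m)&=\tfrac\gamma2v^2\phi''(m)+O(\gamma^2v^2),\\
\mathsf Gm-m&=\gamma^3\big(2m^3-\tfrac23m\big)v^2+O(\gamma^4v^2).
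\end{aligned}
\end{equation}
Taking $\phi(m)=m^2$ shows that $\mathsf Gv\le v-\gamma v^2/2$ for small $\gamma$. So $\E_Gv_j$ is nonincreasing and $\gamma\sum_j\E_Gv_j^2\le2$. It follows that $\E_Gv_n\le\sqrt{2/(n\gamma)}$.

Now let $\psi(m)=m(1-m^2)(9m^2-1)/45$, which satisfies $\frac12\psi''=\frac23m-2m^3$ and $|\psi|\le v$. By~\eqref{eq:drifts}, the expected change of $m+\gamma^2\psi(m)$ in one step of $\mathsf G$ is $O(\gamma^4v^2)$. These changes sum to $O(\gamma^3)$. Since $\E_Pm_n=m_0$,
\[
\E_Gm_n-\E_Pm_n=\gamma^2\Big(\psi(m_0)+O\big((n\gamma)^{-1/2}\big)+O(\gamma)\Big).
\]
As $\tanh\frac12>\frac13$, the value $\psi(m_0)$ is bounded below by a positive constant for $z_0\in[\frac12,\frac32]$. For large $S_0$ and small $\rho_0$ the difference is thus $\gtrsim\gamma^2$. Since $|m_n|\le1$, Pinsker's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
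Let $\rho=CD^2/T$ and $n=T-1$. Place the two points at $\pm\lambda D$, where $\lambda\le1$ is chosen below. Rescaling them to $\pm1$ gives steps $\gamma=\lambda^2\rho$ and a starting time at most $\gamma\le\frac12$. At every time $s\le1$, the event $z\in[\frac12,\frac32]$ has probability bounded below by an absolute constant.

If $k\rho\le S_0$, take $\lambda^2=b/S_0$, so that $k\gamma\le b$. At least $\min\{n/k,1/(2k\gamma)\}$ gaps between checkpoints begin at a time $s\le1$. By~\eqref{eq:K} and Lemma~\ref{lem:short},
\[
\cK_\cS(\theta^*)\gtrsim\min\{1,n\gamma\}\,\gamma^2/k^2\gtrsim\min\{1,CD^2\}\,\rho^2/k^2.
\]
This suffices because $\rho^4\le S_0^2\rho^2/k^2$.

If $k\rho>S_0$, take $\lambda=1$. Then $n\gamma\ge S_0$, and Lemma~\ref{lem:long} gives $\cK_\cS(\theta^*)\ge\cK_{\{1,T\}}(\theta^*)\gtrsim\rho^4$. This suffices because $\rho^4\ge\rho^2/k^2$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:proofs}

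\subsection{Proof of Proposition~\ref{prop:full}}

First let $x_0$ be bounded. We use the covariance equation of stochastic localization~\cite{eldan}, in the form given in~\cite{lv}. There is a Brownian motion $\widetilde B$ in the filtration of $Y$ such that
\begin{equation}\label{eq:eldan}
dA_s=\sum_i\Theta_{s,i}\,d\widetilde B_s^i-A_s^2\,ds,
\end{equation}
where the symmetric matrices $\Theta_{s,i}$ are the slices of $\Theta_s=\E[(x_0-m_s)^{\otimes3}\mid Y_s]$. All coefficients are bounded.

\paragraph{Step 1: the error of one step.}
On $[s_t,s_{t-1}]$ put $r=s_{t-1}-s$ and $R=(I+rA_s)^{-1}\preceq I$. By It\^o's formula, the drift of $\log\det(I+rA_s)$ is
\[
-\tr\big[R(A_s+rA_s^2)\big]-\frac{r^2}2\sum_i\tr(R\Theta_{s,i}R\Theta_{s,i})\ \ge\ -\tr A_s-\frac{r^2}2\norm{\Theta_s}^2.
\]
The process vanishes at $s=s_{t-1}$. Integrating, and substituting in~\eqref{eq:logdet}, we get
\begin{equation}\label{eq:third}
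\cL(\theta^*)-\cL^*\le\frac14\sum_t\int_{s_t}^{s_{t-1}}(s_{t-1}-s)^2\,\E\norm{\Theta_s}^2\,ds.
\end{equation}
Suppose $\norm{x_0}\le D$, and let $\bar X,\bar X'$ be independent centered posterior draws. Then $\norm{\Theta_s}^2=\E\langle\bar X,\bar X'\rangle^3\le4D^2\norm{A_s}^2\le4D^6$. So~\eqref{eq:third} is at most $\sum_t\gamma_t^3D^6/3\le C^3D^6/(3T^2)$.

\paragraph{Step 2: the integrated third moment.}
The right side of~\eqref{eq:third} is also at most $\frac{C^2}{4T^2}\int_0^{s_1}\E\norm{\Theta_s}^2ds$. By~\eqref{eq:eldan}, $\frac d{ds}\E\norm{A_s}^2=\E\norm{\Theta_s}^2-2\E\tr A_s^3$. With $V_s=\int_0^s\norm{A_u}^2du$, this gives
\[
\int_0^{s_1}\E\norm{\Theta_s}^2ds\le J:=\E(\tr A_{s_1})^2+2\,\E\int_0^{s_1}\tr A_s\,dV_s.
\]
The process $\tr A_s+V_s$ is a martingale. Call its final value $Q$, so that $\tr A_s$ is the conditional expectation of $Q-V_s$ given the past. The identity $Q^2=(Q-V_{s_1})^2+2\int_0^{s_1}(Q-V_s)\,dV_s$ then shows that $J=\E Q^2$. On the other hand, $\tr A_s\le\E[\norm{x_0}^2\mid Y_{[0,s]}]$ gives $J\le2\E[\norm{x_0}^2Q]$.

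If $\norm{x_0}\le D$, it follows that $J\le2D^2\E Q=2D^2\tr A_0\le2D^4$. In general, Cauchy--Schwarz gives $J\le4\E\norm{x_0}^4$. These are the two remaining bounds.

For unbounded $x_0$, apply the fourth-moment bound to $x_0\mathbf 1\{\norm{x_0}\le n\}$ and let $n\to\infty$. At positive SNR the densities, posterior means and posterior covariances converge pointwise, by bounded convergence. So do the path densities $f$ and $g$ of the exact and matched chains, both started from $q(x_T)$. Fatou's lemma applied to $f\log(f/g)-f+g\ge0$ completes the proof.\qed

\subsection{One-Step Estimates}

For the rest of the appendix, consider a normalized block. Let $W$ be the law of Brownian motion at the times $u_j$. Let $m_j$ and $A_j$ be the posterior mean and covariance given $y_j$, so that $\norm{m_j}\le1$ and $\norm{A_j}\le1$.

\paragraph{Change of measure.}
Up to step $j$, the density of $P$ with respect to $W$ is
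\[
\Phi_j=\int e^{\langle y_j,x\rangle-u_j\norm x^2/2}\,\nu(dx).
\]
Since $\nu$ has mean zero, Jensen's inequality gives $\Phi_j\ge e^{-1/2}$. The matrix $A_j$ is dominated by the posterior second moment, so
\[
\norm{A_j}^2\le e\iint\langle x,x'\rangle^2e^{\langle y_j,x+x'\rangle}\,\nu(dx)\,\nu(dx').
\]
Also $\iint\langle x,x'\rangle^2\,d\nu\,d\nu=a^2$. Minkowski's inequality gives the first two bounds below, and Cauchy--Schwarz then gives the third:
\begin{equation}\label{eq:moments}
\E_W\Phi_j^4\lesssim1,\qquad\E_W\norm{A_j}^4\lesssim a^4,\qquad\E_P\norm{A_j}^2\lesssim a^2.
\end{equation}

\paragraph{Gaussian facts.}
Let $\norm\cdot_p$ denote the $L^p$ norm for a standard Gaussian vector $\zeta$. Define the Hermite tensors by $e^{\langle w,\zeta\rangle-\norm w^2/2}=\sum_l\langle w^{\otimes l},H_l(\zeta)\rangle/l!$. Let $U_\lambda F(z)=\E F(\lambda z+\sqrt{1-\lambda^2}\,\zeta)$. We use the following standard facts~\cite{janson}.
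\begin{itemize}
\item For a symmetric tensor $K$, the polynomial $\langle K,H_l\rangle$ is orthogonal to all polynomials of lower degree and has $L^2$ norm $\sqrt{l!}\,\norm K$. For test functions $F$, $\E[H_lF]=\E\nabla^lF$.
\item A polynomial $F$ of degree at most $l$ satisfies $\norm F_p\le(p-1)^{l/2}\norm F_2$ for $p\ge2$.
\item $U_\lambda$ multiplies the Hermite component of degree $l$ by $\lambda^l$. It contracts every $L^p$ norm, and $\norm{U_{1/\sqrt3}F}_4\le\norm F_2$.
\end{itemize}

\paragraph{Hermite expansion of a step.}
Fix $j$ and $y_j$, drop the index $j$, and put $\zeta=(y_{j+1}-y_j)/\sqrt\eta$. Let $X$ be a posterior draw and let $\xi\sim\N(m,A)$. Relative to $\N(0,I)$, the densities of $\zeta$ under $P$ and $G$ are
\[
f=\E_X\,e^{\sqrt\eta\langle X,\zeta\rangle-\eta\norm X^2/2},\qquad g=\E_\xi\,e^{\sqrt\eta\langle\xi,\zeta\rangle-\eta\norm\xi^2/2}.
\]
Both lie in $L^2$, since $X$ is bounded and $\eta A\prec I$. With $r=g-f$ we have $e_j=r/f$. The Hermite components of $f$ and $r$ are
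\[
f_l=\frac{\eta^{l/2}}{l!}\langle\E X^{\otimes l},H_l\rangle,\qquad r_l=\frac{\eta^{l/2}}{l!}\langle K_l,H_l\rangle,\qquad K_l:=\E\xi^{\otimes l}-\E X^{\otimes l}.
\]
Covariance matching says that $r_0=r_1=r_2=0$.

Let $i\ge2$, and let $X'$ be an independent copy of $X$. Then
\begin{equation}\label{eq:central}
\norm{\E(X-m)^{\otimes i}}^2=\E\langle X-m,X'-m\rangle^i\le4^{i-2}\norm A^2.
\end{equation}
By Wick's formula, $\E(\xi-m)^{\otimes i}$ vanishes for odd $i$ and has norm at most $(i-1)!!\,\norm A^{i/2}\le\sqrt{i!}\,\norm A$ for even $i$. Expanding around $m$ gives
\[
\norm{K_l}\le\sum_{i\ge3}\binom li2^i\sqrt{i!}\,\norm A\le3^l\sqrt{l!}\,\norm A.
\]
Hence $\norm{f_l}_p\le(p\eta)^{l/2}$ and $\norm{r_l}_p\le(9p\eta)^{l/2}\norm A$ for all $p\ge2$. By Jensen's inequality, $f$ and $g$ are both at least $e^{\sqrt\eta\langle m,\zeta\rangle-\eta/2}$. Since $\eta\le4c_0$, we conclude that for $2\le p\le16$ and $i\le6$,
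\begin{equation}\label{eq:tails}
\Big\lVert\sum_{l\ge i}f_l\Big\rVert_p\lesssim\eta^{i/2},\qquad\Big\lVert\sum_{l\ge i}r_l\Big\rVert_p\lesssim\eta^{i/2}\norm A,\qquad\norm{1/f}_p+\norm{1/g}_p\lesssim1.
\end{equation}
Put $e_j'=f/g-1=-r/g$. H\"older's inequality gives, for $i\in\{2,4\}$,
\begin{equation}\label{eq:e}
\E_P[e_j^i\mid y_j]+\E_G[(e_j')^i\mid y_j]\lesssim\eta_j^{3i/2}\norm{A_j}^i.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:linear}}

Let $\Gamma=\sum_j\eta_j^3\le\gamma^2\Delta\le1$. Under $P$ the $e_j$ are martingale differences, and $L_{j+1}-1=(L_j-1)+L_je_j$. Put $v_j=\E_P(L_j-1)^2$ and $w_j=\E_P(L_j-1)^4$.

Using $L_j^2\le2+2(L_j-1)^2$ and $\norm{A_j}\le1$, together with~\eqref{eq:moments} and~\eqref{eq:e}, we get
\[
v_{j+1}=v_j+\E_PL_j^2e_j^2\le(1+c\eta_j^3)v_j+c\eta_j^3a^2.
\]
So $v_j\lesssim\Gamma a^2$. In the same way, the inequality $(x+y)^4\le x^4+4x^3y+8x^2y^2+3y^4$ gives
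\[
w_{j+1}\le(1+c\eta_j^3)w_j+c\eta_j^3v_j+c\eta_j^6a^2,
\]
and so $w_n\lesssim\Gamma^2a^2$. Next, $L_n-1-\sum_je_j=\sum_j(L_j-1)e_j$ is a sum of orthogonal terms. Its second moment is $\lesssim\sum_j\eta_j^3v_j\lesssim\Gamma^2a^2$.

Finally, $1/L_j=\prod_{i<j}(1+e_i')$, and the $e_i'$ are martingale differences under $G$. Since $L_j\le2+(L_j-1)^2$,
\[
\E_G\norm{A_j}^2=\E_PL_j\norm{A_j}^2\le2\E_P\norm{A_j}^2+v_j\lesssim a^2.
\]
The two recursions therefore also hold with $(G,e_j',1/L_j)$ in place of $(P,e_j,L_j)$. They give $\E_G(1/L_n-1)^4\lesssim\Gamma^2a^2$.\qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

An early step is smoothed by the noise that follows it, and a late step by the noise that precedes it.

\paragraph{Case 1: $u_j<\Delta/2$.}
We first show that the low Hermite components of $e_j=r/f$ are small. Consider the polynomials
\[
\pi_0=1,\qquad\pi_1=1-f_1,\qquad\pi_2=1-f_1-f_2+f_1^2,
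\]
where $\pi_i$ has degree at most $i$. For $i=0,1,2$, the difference $1-\pi_i\sum_{l\le i}f_l$ equals $0$, $f_1^2$ and $2f_1f_2+f_2^2-f_1^3-f_1^2f_2$, respectively. With~\eqref{eq:tails}, this gives $\norm{1-\pi_if}_8\lesssim\eta^{(i+1)/2}$, and hence $\norm{1/f-\pi_i}_4\lesssim\eta^{(i+1)/2}$.

Let $F$ be a polynomial of degree at most $l\le2$. Then $F\pi_{2-l}$ has degree at most two, so it is orthogonal to $r$. Taking expectations over a standard Gaussian $\zeta$,
\[
|\E[e_jF]|=\big|\E[rF(1/f-\pi_{2-l})]\big|\le\norm r_4\norm F_2\norm{1/f-\pi_{2-l}}_4\lesssim\eta^{(3-l)/2}\,\eta^{3/2}\norm{A_j}\,\norm F_2.
\]
So the component of $e_j$ of degree $l\le2$ has $L^2$ norm $\lesssim\eta^{(3-l)/2}\eta^{3/2}\norm{A_j}$. By~\eqref{eq:tails} we also have $\norm{e_j}_4\lesssim\eta^{3/2}\norm{A_j}$.

Let $\lambda^2=\eta/(\Delta-u_j)$, so that $\eta\le\lambda^2\le2\eta/\Delta$. If $\lambda^2\le1/3$, then
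\[
\norm{U_\lambda e_j}_4\le\norm{U_{\sqrt3\lambda}e_j}_2\lesssim\Big(\sum_{l\le2}\lambda^l\eta^{(3-l)/2}+\lambda^3\Big)\eta^{3/2}\norm{A_j}\lesssim\lambda^3\eta^{3/2}\norm{A_j}.
\]
If $\lambda^2>1/3$, the same bound follows from $\norm{U_\lambda e_j}_4\le\norm{e_j}_4$.

The density $dP/dW=\Phi_n$ depends only on $y_n$. So $P$ and $W$ have the same conditional law given $(y_j,y_n)$. Under $W$, the vectors $\zeta$ and $z=(y_n-y_j)/\sqrt{\Delta-u_j}$ are standard Gaussians with correlation $\lambda$, independent of $y_j$. Thus $\E_P[e_j\mid y_j,y_n]=(U_\lambda e_j)(z)$. By Jensen's inequality, Cauchy--Schwarz and~\eqref{eq:moments},
\[
\norm{\E_P[e_j\mid y_n]}_{L^2(P)}^2\le\big(\E_W\Phi_n^2\big)^{1/2}\big(\E_W(U_\lambda e_j)(z)^4\big)^{1/2}\lesssim\lambda^6\eta^3a^2\lesssim\eta^6\Delta^{-3}a^2.
\]

\paragraph{Case 2: $u:=u_j\ge\Delta/2$.}
By the Markov property, $\E_P[e_j\mid y_n]$ is a conditional expectation of $\E_P[e_j\mid y_{j+1}]$. Since $\Phi_{j+1}=\Phi_jf$, the latter equals $\E_W[\Phi_jr\mid y_{j+1}]/\Phi_{j+1}$. The lower bound on $\Phi_{j+1}$ gives
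\[
\norm{\E_P[e_j\mid y_n]}_{L^2(P)}\lesssim\norm{\E_W[\Phi_jr\mid y_{j+1}]}_{L^2(W)}.
\]
By~\eqref{eq:moments} and~\eqref{eq:tails}, the part $\sum_{l\ge6}r_l$ of $r$ contributes $O(\eta^3a)$.

For $l\in\{3,4,5\}$, regard $V=\Phi_jK_l$ as a tensor-valued function of $y=y_j$. Let $\partial_i^*=y^{i}/u-\partial_i$, where $y^i$ is the $i$-th coordinate. This is the adjoint of $\partial_i$ in $L^2(\N(0,uI))$. Write $\nabla^*V=\sum_i\partial_i^*V_{i\cdots}$. For a smooth compactly supported $F$, integrate by parts first in $\zeta$ and then in $y_j$:
\[
\E_W[\Phi_jr_lF(y_{j+1})]=\frac{\eta^l}{l!}\E_W\big\langle V(y_j),\nabla^lF(y_{j+1})\big\rangle=\frac{\eta^l}{l!}\E_W\big[((\nabla^*)^lV)(y_j)\,F(y_{j+1})\big].
\]
So $r_l$ contributes at most $\eta^l\norm{(\nabla^*)^lV}_{L^2(W)}$.

The commutation rule $\partial_i\partial_{i'}^*-\partial_{i'}^*\partial_i=\mathbf 1\{i=i'\}/u$ has two consequences for any smooth tensor field $V$ whose derivatives grow at most exponentially. First,
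\[
\E_W\norm{\nabla^*V}^2\le u^{-1}\E_W\norm V^2+\E_W\norm{\nabla V}^2.
\]
Second, $\nabla^i\nabla^*V-\nabla^*\nabla^iV$ is $u^{-1}$ times a sum of $i$ copies of $\nabla^{i-1}V$ with permuted indices. Put $N_b(V)=\sum_{i\le b}u^{i/2}\norm{\nabla^iV}_{L^2(W)}$. The two facts give $N_b(\nabla^*V)\lesssim u^{-1/2}N_{b+1}(V)$ for $b\le4$. By iteration,
\[
\norm{(\nabla^*)^lV}_{L^2(W)}\lesssim u^{-l/2}N_l(V).
\]

It remains to bound the derivatives of $V=\Phi_jK_l$. Let $\kappa_i=\nabla^i\log\Phi_j$ be the posterior cumulant tensors, so that $\norm{\kappa_1}\le1$. For $2\le i\le10$, the tensor $\kappa_i$ is a fixed linear combination of tensor products of central moments. So~\eqref{eq:central} gives $\norm{\kappa_i}\lesssim\norm{A_j}\le1$. By the moment--cumulant formula, $-K_l$ is a sum of tensor products of cumulants, each with a factor of order at least three. Differentiation preserves this form, because $\nabla\kappa_i=\kappa_{i+1}$ and $\nabla\Phi_j=\Phi_j\kappa_1$. Hence $\norm{\nabla^iV}\lesssim\Phi_j\norm{A_j}$ for $i\le5$, and $N_l(V)\lesssim a$ by~\eqref{eq:moments}.

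Since $\eta\le\Delta\le1$, the total is $\lesssim\eta^3a+\sum_{l=3}^5\eta^l\Delta^{-l/2}a\lesssim\eta^3\Delta^{-3/2}a$.\qed

\subsection{Proof of Proposition~\ref{prop:block}}

Let $\bar x$ be the mean of $\nu$. The substitutions $x\mapsto(x-\bar x)/(2D)$, $u\mapsto4D^2u$ and $Y_u\mapsto2D(Y_u-u\bar x)$ normalize the block and preserve all divergences. So it is enough to show, for a normalized block with $\cE<\infty$, that
\[
\KL(P_\Delta\|\hG_\Delta)\lesssim\mathcal B+\cE,\qquad\text{where }\ \mathcal B=\gamma^4a^2/\Delta.
\]
Write $\Hel^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. This is at most the KL divergence and at most the $\chi^2$ divergence, in either order.

For all $x>0$ we have $x-1-\log x\le3(\sqrt x-1)^2+(-\log x-2)_+$, and the last term is convex in $x$. Apply this with $x=d\hG_\Delta/dP_\Delta=\E_P[d\hG/dP\mid y_n]$. Jensen's inequality then gives
\begin{equation}\label{eq:three}
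\KL(P_\Delta\|\hG_\Delta)\le3\Hel^2(P_\Delta,\hG_\Delta)+\E_P\Big(\log\frac1{L_n}-1\Big)_++\E_P\Big(\log\frac{dG}{d\hG}-1\Big)_+.
\end{equation}
Since $x(\log x-1)_+\le(x-1)^4$, the middle term is at most $\E_G(1/L_n-1)^4$, which is $O(\mathcal B)$ by Lemma~\ref{lem:linear}. For the other two terms, write $\epsilon_j=\KL(G^{(j)}\|\hG^{(j)})$. This is a function of $y_j$, and $\sum_j\E_P\epsilon_j=\cE$.

\paragraph{Step 1: the Hellinger term.}
By~\eqref{eq:chi}, the triangle inequality and data processing, $\Hel^2(P_\Delta,\hG_\Delta)\lesssim\mathcal B+\Hel^2(G,\hG)$. The errors $\epsilon_j$ are controlled only under $P$, so we stop the chain when $G$ becomes much more likely than $P$.

Let $\sigma$ be the first $j$ with $L_j>2$, and $\sigma=n$ if there is none. Let $\mathcal A=\{\sigma<n\}$. Let $\widetilde G$ be the path law that uses $\hG^{(j)}$ for $j<\sigma$ and $G^{(j)}$ afterwards. Then
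\[
\Hel^2(G,\widetilde G)\le\KL(G\|\widetilde G)=\sum_j\E_P\big[L_j\epsilon_j\mathbf 1\{j<\sigma\}\big]\le2\cE.
\]
The densities of $\widetilde G$ and $\hG$ agree outside $\mathcal A$, so
\[
\Hel^2(\widetilde G,\hG)\le2\widetilde G(\mathcal A)\le4G(\mathcal A)+4\Hel^2(G,\widetilde G).
\]
Finally, $x\le2(x-1)^4$ for $x\ge2$, and $(L_j-1)^4$ is a submartingale under $P$. Hence
\[
G(\mathcal A)=\E_P[L_\sigma\mathbf 1_{\mathcal A}]\le2\E_P(L_n-1)^4\lesssim\mathcal B.
\]
Together these bounds give $\Hel^2(P_\Delta,\hG_\Delta)\lesssim\mathcal B+\cE$.

\paragraph{Step 2: the tail term.}
We have $\log(dG/d\hG)=\sum_jQ_j$, where $Q_j=\log(dG^{(j)}/d\hG^{(j)})$ is quadratic in $y_{j+1}$. Given $y_j$, choose coordinates in which $G^{(j)}=\N(0,I)$ and $\hG^{(j)}=\N(b,\mathrm{diag}(1/\lambda_i))$. Then
\[
\epsilon_j=\frac12\sum_i\big(\lambda_i-1-\log\lambda_i+\lambda_ib_i^2\big),\qquad\mathrm{Var}_{G^{(j)}}Q_j=\sum_i\Big(\frac{(\lambda_i-1)^2}2+\lambda_i^2b_i^2\Big).
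\]
Since $\lambda-1-\log\lambda\gtrsim\min\{(\lambda-1)^2,|\lambda-1|\}$, we have $\lambda_i\lesssim1+\epsilon_j$, and the variance is $O(\epsilon_j+\epsilon_j^2)$.

Under $P^{(j)}$ the mean of $Q_j$ is still $\epsilon_j$, because the first two moments match. By Cauchy--Schwarz, \eqref{eq:e} and the moment inequality for quadratic polynomials,
\[
\mathrm{Var}_{P^{(j)}}Q_j\le\norm{1+e_j'}_{L^2(G^{(j)})}\,\norm{Q_j-\epsilon_j}_{L^4(G^{(j)})}^2\lesssim\epsilon_j+\epsilon_j^2.
\]
Now split $\sum_jQ_j=R_1+R_2$, where
\[
R_1=\sum_j(Q_j-\epsilon_j)\mathbf 1\{\epsilon_j\le1\},\qquad R_2=\sum_j\epsilon_j+\sum_j(Q_j-\epsilon_j)\mathbf 1\{\epsilon_j>1\}.
\]
The terms of $R_1$ are martingale differences under $P$, so $\E_PR_1^2\lesssim\cE$. When $\epsilon_j>1$, the conditional standard deviation of $Q_j$ is $O(\epsilon_j)$, so $\E_P|R_2|\lesssim\cE$. Since $(R_1+R_2-1)_+\le R_1^2+|R_2|$, the last term of~\eqref{eq:three} is $O(\cE)$. This completes the proof.\qed

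\end{document}
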